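# Irreducibility and power in $I\times J\times K$ contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain Monte Carlo exact test remains valid when its chain is reducible. This paper determines how much power is lost in testing for no three-way interaction. The table has $M$ Poisson counts with comparable means and expected total $N$, and the alternative is either a specified interaction or independent random cell effects, both bounded. Suppose that $N\gg M^{1/2}$ and that the two-way margins have means $o(1/\log M)$. Then an irreducible chain, run for long enough, attains the same detection boundary as if all nuisance parameters were known. Basic moves have efficiency only of order $N^3/M^2$, the product of the three mean margins. No statistic or run length improves this order, even with moves of degree $c_0M/(N\log M)$ and as many entries equal to $-1$, whereas moves of degree $C_0M/N$ give efficiency of order one. Thus random effects of fixed size in an $n\times n\times n$ table become detectable at $n^{3/2}$ observations with an irreducible chain, but only at $n^{9/5}$ with such local chains. By contrast, when all mean margins are at least one, basic moves lose at most a constant factor against a specified interaction. A separation is also proved in every higher dimension.

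## 1 Introduction

When a contingency table is too sparse for chi-squared approximations, its fit to a log-linear model can be judged by running a Markov chain over the tables with the same sufficient statistics. Besag and Clifford [4] showed how to obtain an exact $p$-value from such a chain, whether or not it is irreducible. Bunea and Besag [6] built an irreducible chain for $2\times J\times K$ tables by letting one entry fall to $-1$, and used similar simple moves in larger tables, where irreducibility may fail. They cautioned that restricted mobility could cost power, yet found that their tests rejected models readily. Later work has concentrated on when such chains are irreducible. Here we ask what irreducibility is worth.

Let $x$ be an $I\times J\times K$ table of independent Poisson counts, with $2\le I\le J\le K$ and $M=IJK$ cells $c=(i,j,k)$. Under the hypothesis of no three-way interaction, the means are
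$$\mu_{ijk}=\theta_{ij}\phi_{ik}\psi_{jk}. \tag{1.1}$$
Write $P$ for this law, $N=\sum_c\mu_c$ and $\lambda=N/M$. Limits are taken as $M\to\infty$. Everything may vary with $M$ except a constant $\kappa>1$, and we assume throughout that
$$N\ge K,\qquad \lambda/\kappa\le\mu_c\le\kappa\lambda . \tag{1.2}$$
These conditions are used only to calculate power. The tests are exact without them.

The alternative law $Q$ multiplies each $\mu_c$ by a factor $W_c\in[1/\kappa,\kappa]$. We consider two cases, each with its own test statistic $u$ and signal strength $\gamma$. A *cube* is a $2\times2\times2$ subtable, and a *basic move* is a table with alternating entries $\pm1$ on a cube and zeros elsewhere.

**Example 1.** The interaction has a specified form $W_c=\exp(\varepsilon h_c)$, where $|h_c|\le1$ and $0<\varepsilon\le\log\kappa$. To ensure that $h$ contains a real three-way effect, we require the average $\tau^2$ of $\langle h,m\rangle^2$ over all basic moves $m$ to be at least $1/\kappa$. Take $u(x)=\langle h,x\rangle$ and $\gamma=\varepsilon^2N$.

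**Example 2.** The interaction is unstructured. The $W_c$ are unobserved, independent and identically distributed, with mean $1$ and variance $e^\varepsilon-1>0$. Take $u(x)=\sum_c(x_c-1)^+$, which for a given total is equivalent to the number of empty cells, and $\gamma=\varepsilon^2N^2/M$. In this example we always assume that $N^3=o(M^2)$.

Thus $\gamma=\varepsilon^2N\lambda^s$, where $s=0$ in Example 1 and $s=1$ in Example 2. The three sets of two-way margins have average expected values $\lambda I$, $\lambda J$ and $\lambda K$. Our results are expressed through their product, truncated at one:
$$\rho=\min(1,M\lambda^3)=\min(1,N^3/M^2). \tag{1.3}$$

Section 2 defines the tests and chains to be compared. Section 3 states the results for three-way tables. Section 4 covers earlier work, higher dimensions and what remains open. Proofs are collected in an appendix.

## 2 Exact tests and their power

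**2.1 Limiting $p$-values.** A *line* is a set of cells obtained by fixing two indices, so the line sums are the two-way margins. Let $S$ be the set of non-negative integer tables with the observed line sums. Under (1.1), the conditional distribution on $S$ is $\pi(x)\propto1/\prod_c x_c!$.

A *chain* will mean a choice, for each $S$, of a transition matrix for which $\pi$ is stationary. Its communicating classes are closed, and we write $\mathcal C(x)$ for the class of $x$. Suppose that the serial test of [4] records every step and counts ties against rejection. By the ergodic theorem, as the run lengthens its $p$-value converges to
$$p(x)=\pi\{u\ge u(x)\mid\mathcal C(x)\}.$$
We call the chain *consistent* if $Q\{p(x)\le\alpha\}\to1$ for every $\alpha\in(0,1)$.

For negative results we allow far more. A *level $\alpha$ test based on the chain* is any rejection probability $\varphi(x)$ whose $\pi$-average over each class is at most $\alpha$. This includes the serial and parallel tests of [4], with any statistic and any run length. The chain is *powerless* if, for every $\alpha$, all such tests have power at most $\alpha+o(1)$ under $Q$.

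**2.2 Local chains.** A *move* is a non-zero integer table with zero line sums, and its *degree* is the sum of its positive entries. A move $m$ is *feasible* at $x$ if $x+m\ge0$. A chain *includes* a set of moves if $x+m\in\mathcal C(x)$ whenever $m$ belongs to the set and is feasible at $x$.

The *deficit* of an integer table is the sum of the absolute values of its negative entries. Two tables in $S$ are *$D$-linked* if they are joined by a sequence of moves of degree at most $D$, passing through tables of deficit at most $D$. This is an equivalence relation. A chain is *$D$-local* if all its transitions are between $D$-linked tables. Its transition probabilities are otherwise unrestricted. The algorithm of [6], which uses basic moves and a single $-1$, is 4-local.

**2.3 A benchmark.** Let $R$ be the product law $R(x)\propto P(x)e^{\varepsilon u(x)}$. Then
$$\|Q-R\|_{\rm TV}\to0. \tag{2.1}$$
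In Example 1, $Q=R$. In Example 2, under both laws, a cell takes the values $0,1,2$ with probabilities
$$1-\mu_c+O(\lambda^2),\qquad \mu_c\{1+O(\lambda)\},\qquad \tfrac12e^\varepsilon\mu_c^2\{1+O(\lambda)\},$$
and larger values with probability $O(\lambda^3)$. The squared Hellinger distance between the two product laws is therefore $O(M\lambda^3)=o(1)$.

Along the exponential family from $P$ to $R$, the variance of $u$ is $O(N\lambda^s)$. Hence the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(R\,\|\,P)=O(\gamma). \tag{2.2}$$
So no test has power beyond $\alpha+o(1)$ when $\gamma\to0$, even if $\mu$ is known. A chain that is consistent when $\rho\gamma\to\infty$ and powerless when $\rho\gamma\to0$ may accordingly be said to have *efficiency of order $\rho$*.

## 3 Power in testing for no three-way interaction

All results in this section assume (1.2) and apply to both examples.

**3.1 Basic moves.** The first result needs no negative entries and no irreducibility.

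**Theorem 1** If $\rho\gamma\to\infty$, then every chain that includes the basic moves is consistent.

In particular, if the three mean margins are at least one, basic moves attain the benchmark of Section 2.3 in Example 1. For such tables, no enlargement of the set of moves can improve the order of the detection boundary.

**3.2 Larger moves and negative entries.** When the margins are sparse, $\rho$ is small. The usual remedies for poor mobility are to add larger moves and to pass through negative tables. Over a very wide range, neither improves the order of the efficiency.

**Theorem 2** There is a constant $c_0>0$, depending only on $\kappa$, with the following property. Suppose that
$$\lambda K\log M\to0, \tag{3.1}$$
and let $D=\lfloor c_0M/(N\log M)\rfloor$. If $\rho\gamma\to0$, then every $D$-local chain is powerless.

Under (3.1), $D$ is much larger than the longest side of the table. The proof describes the tables $D$-linked to $x$ exactly. With high probability, they are obtained by rearranging the counts within disjoint small subtables, which together hold an expected $O(\rho N)$ observations. Every other observation is frozen.

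**3.3 Irreducible chains.** Under (3.1) the model has many more parameters than there are observations, so one might suspect that conditioning itself causes the loss. It does not.

**Theorem 3** Suppose that $\lambda K\le1$ and $N^2/M\to\infty$. If $\gamma\to\infty$, then every irreducible chain is consistent. So is every chain that includes all moves of degree at most $C_0M/N$, where $C_0$ depends only on $\kappa$.

Theorems 2 and 3 locate the degree of move needed to recover the lost power at $M/N$, within a logarithmic factor. When (3.1) holds and $N^2/M\to\infty$, consistency or powerlessness is decided by whether the following quantity tends to infinity or to zero.

| Chain | Example 1 | Example 2 |
|---|---|---|
| Irreducible | $\varepsilon^2N$ | $\varepsilon^2N^2/M$ |
| $D$-local, including basic moves | $\varepsilon^2N^4/M^2$ | $\varepsilon^2N^5/M^3$ |

For instance, take an $n\times n\times n$ table with random effects of fixed variance, and let $n^{3/2}\ll N\ll n^{9/5}$. The full conditional test has power tending to one. Every test based on moves of degree at most $n^{6/5}/\log n$, with deficits up to the same size, has limiting power at most its level.

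Irreducibility obtained by proposing from a precomputed Markov basis [9] does not overcome this in any reasonable time.

**Corollary** Assume (3.1), $N^2\ge M$ and $\rho\gamma\to0$. Consider a Metropolis chain whose proposals are drawn from any symmetric distribution on moves, fixed before the data are seen. Then a serial or parallel test of level $\alpha$ that uses at most $\exp\{c_0M/(8N)\}$ steps has power at most $\alpha+o(1)$.

## 4 Discussion

Diaconis and Sturmfels [9] characterized the irreducible sets of moves, and De Loera and Onn [8] showed that these can be arbitrarily complicated for three-way tables. Excursions through negative tables, used by Jacobson and Matthews [12] and in [6], are studied further in [2, 19]. Windisch [18] proves slow mixing for fixed sets of moves as the margins grow. These papers concern connectivity or mixing, not power. Power under a slowly moving Gaussian autoregression is calculated in [4] and by Howes [11].

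The closest work is in econometrics. Muris and Pakel [13] estimate a regression coefficient from the cubes of a binary $n\times n\times n$ array of density $n^{-\delta}$. They prove consistency for $\delta<3/2$ and root-$N$ asymptotic normality for $\delta<1$. Their count of informative cubes and their variance expansion have the same form as the calculations behind Theorem 1. Resende, Lecué, Wilner and Choné [15] develop such an estimator for Poisson counts and examine the information it sacrifices. The main new points here are that the loss persists for all $D$-local procedures, and that the full conditional test avoids it.

Several ingredients have precedents. The coincidence statistic and the $M^{1/2}$ rate for a known uniform null appear in Paninski [14]. Representing moves by triangulated surfaces is standard for Latin trades; see Cavenagh and Wanless [7]. Inequality (A.3) below is analogous to the isoperimetric inequality of Babson, Hoffman and Kahle [3], and its use as a barrier follows the clustering picture of Achlioptas and Coja-Oghlan [1]. Lemma 2 is related to the limits on recovering a random hypergraph from its projection in [5].

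The separation is not confined to three dimensions. For the hypothesis of no $d$-way interaction, a line is obtained by fixing $d-1$ indices, and a basic move occupies $2^d$ cells. The other definitions, and Example 1, are unchanged.

**Theorem 4** Fix $d\ge4$ and $\eta>0$. Consider Example 1 for an $n\times\cdots\times n$ table with $M=n^d$ cells and means satisfying (1.2). Suppose that
$$M^{1-1/(d-1)}\ll N\le M^{1-2^{2-d}-\eta}.$$
If $\varepsilon^2N\to\infty$, then every irreducible chain is consistent. However, for $D=\lfloor M^{\eta/(6d)}\rfloor$, the observed table is with probability tending to one $D$-linked to no other table, so every $D$-local chain is powerless.

For six-way tables, this range runs from $M^{4/5}$ almost to $M^{15/16}$.

Several questions remain. We have found efficiencies only up to constants, and only for comparable cell means. Theorem 2 does not cover the transition between (3.1) and margins of order one, nor chains that permit deficits above $D$. It also has no bearing on the connectivity conjecture of [6], which assumes positive margins. Finally, Theorem 3 supplies no fast algorithm. The Corollary shows that large proposals would have to be constructed from the data, as they are in the solver-based sampler of [16]. Whether an exact conditional test can attain the first row of the table in Section 3.3 in polynomial time is left open.

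## Appendix

Constants $C$, and those implied by $O$ and $\gtrsim$, depend only on $\kappa$ and $d$. We take $M$ large and write "whp" for "with probability tending to one".

### A criterion for consistency

**Lemma 1** Let $x$ and $y$ have law $Q$ and be independent and identically distributed given some $\sigma$-field. Suppose that whp they lie in the same class, and that $\varepsilon|u(x)-u(y)|\to\infty$ in probability. Then the chain is consistent.

*Proof.* For a class $\mathcal C$, let $t(\mathcal C)$ be the largest value of $u$ on $\mathcal C$ with $\pi(u\ge t\mid\mathcal C)>\alpha$. Then $p(x)>\alpha$ exactly when $u(x)\le t(\mathcal C(x))$. Since $R(\cdot\mid\mathcal C)\propto\pi e^{\varepsilon u}$, for any fixed $r>0$,
$$R\{u\le t(\mathcal C)-r/\varepsilon\mid\mathcal C\}\le e^{-r}/\alpha .$$
Let $A$ be the set of tables $x$ with $0\le\varepsilon\{t(\mathcal C(x))-u(x)\}<r$. By Jensen's inequality, $Q(A)^2\le\Pr(x\in A,\ y\in A)$, and this tends to zero by hypothesis. With (2.1), we obtain $\limsup Q\{p(x)>\alpha\}\le e^{-r}/\alpha$. Now let $r\to\infty$. ∎

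To construct such pairs, put $\nu=\lambda/(2\kappa^2)$. Under $Q$ we may write
$$x=a+b, \tag{A.1}$$
where all entries of $a$ and $b$ are independent, $a_c$ is Poisson$(\nu)$, and $b_c$ is Poisson given $W_c$, with mean $\mu_cW_c-\nu\in[\nu,\kappa^2\lambda]$.

### Proof of Theorem 1

Hold $b$ fixed, and let $a$ evolve in continuous time, jumping to $a+m$ at rate
$$w_m(a)=\prod_{c:\,m_c=-1}a_c$$
for each basic move $m$. This process is reversible with respect to the law of $a$. When $w_m(a)>0$, put $\delta_m=u(a+b+m)-u(a+b)$, so that $|\delta_m|\le8$. Define
$$g=\sum_m w_m\delta_m,\qquad \Gamma=\sum_m w_m\delta_m^2,\qquad \bar\Gamma=E\Gamma,\qquad \Lambda=\max(1,M\lambda^3).$$
We claim that
$$\bar\Gamma\gtrsim M^2\lambda^{4+s},\qquad Eg=0,\qquad \operatorname{Var}g+\operatorname{Var}\Gamma=O(\bar\Gamma\Lambda). \tag{A.2}$$

There are of order $M^2$ basic moves. In Example 1, $\bar\Gamma$ is their number times $\nu^4\tau^2$. In Example 2, consider the event that, on the cube of $m$, the table $a$ is the negative part of $m$ and $b$ has a single count, lying in one of those four cells. This has probability $\gtrsim\lambda^5$ and gives $w_m\delta_m^2=1$. The first claim follows, and the second is a consequence of reversibility.

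For the variances, first let $\lambda\le1$, and group the terms of $g$ or $\Gamma$ by cubes. The term of a cube $q$ depends only on the entries in $q$, and is $O(X^4)$ if $q$ holds $X$ observations. It vanishes unless $X\ge4+s$ and one of the two alternating quadruples of $q$ is fully occupied. Terms of disjoint cubes are independent. For intersecting cubes $q,q'$ there are three cases.

| Cells shared | Number of pairs | Cells of each quadruple of $q'$ outside $q$ |
|---|---|---|
| 1 or 2 | $O(M^3)$ | at least 3 |
| 4 | $O(M^2K)$ | 2 |
| 8 | $O(M^2)$ | 0 |

The count $Y$ in $q\cup q'$ is stochastically dominated by a Poisson$(16\kappa^2\lambda)$ variable, so $E[Y^8;Y\ge r]=O(\lambda^r)$ for fixed $r$. Both variances are therefore
$$O\{M^2\lambda^{4+s}(M\lambda^3+K\lambda^2+1)\}.$$
Since $K\lambda^2\le N\lambda^2=M\lambda^3$, this proves (A.2).

The case $\lambda>1$ arises only in Example 1. There $\delta_m$ is constant and $\operatorname{Var}w_m=(\nu^2+\nu)^4-\nu^8=O(\lambda^7)$. The variances are then $O(M^3\lambda^7)$, and (A.2) again holds.

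By (A.2), $\varepsilon^2\bar\Gamma/\Lambda\gtrsim\rho\gamma\to\infty$. Choose $T$ with $T\Lambda\to0$ and $\varepsilon^2T\bar\Gamma\to\infty$. As $\varepsilon$ is bounded, $T\bar\Gamma$ and $\bar\Gamma/\Lambda$ also tend to infinity.

Run two conditionally independent copies $a(t),a'(t)$ from the same initial table $a$, and put $x=a(T)+b$ and $y=a'(T)+b$. These tables have law $Q$ and are joined by feasible basic moves. With primes referring to the second copy, Dynkin's formula gives
$$u(x)-u(y)=Z_T+\int_0^T(g_t-g_t')\,dt .$$
Here $Z$ is a martingale with jumps of size at most 8 and predictable variation $\langle Z\rangle_t=\int_0^t(\Gamma+\Gamma')$.

By stationarity and (A.2), the integral of $g-g'$ has second moment $O(T^2\bar\Gamma\Lambda)=o(T\bar\Gamma)$. Likewise $\langle Z\rangle_{vT}/(2T\bar\Gamma)\to v$ in probability for each $v\ge0$. Martingales with uniformly vanishing jumps and this limiting predictable variation converge to Brownian motion [10, Theorem 7.1.4]. Hence $\{u(x)-u(y)\}/(2T\bar\Gamma)^{1/2}$ is asymptotically standard normal, and Lemma 1 applies. ∎

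### Proof of Theorem 2

Note that $M^{-1}\le\lambda\le M^{-1/3}$, since $K\ge M^{1/3}$. Call two cells in the support of a move adjacent if they share a line. The restriction of the move to a connected component of its support is again a move, which we call a *component*. A move with one component is *connected*.

*Step 1. There are at most $K\{C(K+F)\}^{F+1}$ connected moves of degree $F$.*

Represent such a move $z$ by $F$ positive and $F$ negative tokens, with $|z_c|$ tokens in cell $c$. On each line, match the positive tokens to the negative ones. This gives a 3-regular bipartite multigraph, whose edges are coloured by the directions of the lines. Choose the matchings to minimize its number of components. Such a graph has no bridge, so if two components had edges on the same line, exchanging partners would merge them. As $z$ is connected, the graph is therefore connected.

Regard a token in cell $(i,j,k)$ as a triangle with corners labelled $i$, $j$ and $k$. Its sides correspond to the three lines through the cell, and matched sides have the same end labels. Gluing along the $2F-1$ edges of a spanning tree produces a triangulated polygon with $2r$ sides, where $r=F+1$, and with every corner on its boundary.

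Root the tree at a negative token. Signs alternate along the tree, so $z$ is determined by the rooted edge-coloured tree and the sequence of labels around the polygon. There are at most $8^{2F}$ such trees, since it suffices to list, in depth-first order, the colours leading to the children of each token.

The unused edges pair off the sides of the polygon. The labels thus form a closed walk of length $2r$ on $\{1,\dots,K\}$ that uses each unordered pair, including loops, an even number of times. The number of these walks is $E\operatorname{tr}G^{2r}$, where $G$ is a symmetric $K\times K$ matrix with independent uniform signs on and above the diagonal. The standard bound
$$\Pr\{\|G\|>C(\sqrt K+t)\}\le4e^{-t^2}$$
[17, Corollary 4.4.8] gives $E\operatorname{tr}G^{2r}\le K\,E\|G\|^{2r}\le K\{C(K+r)\}^r$, as required.

*Step 2. Whp, for every $y\in S$ that is $D$-linked to $x$, all components of $y-x$ have degree at most $4\log M$.*

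Let $z$ have degree $F$ and negative part $z^-$. If $x+z$ has deficit at most $t$, then $x\ge w$ for some integer table $0\le w\le z^-$ with total at least $F-t$. There are at most $2^F$ such tables. The event therefore has probability at most
$$2^F(\kappa^2\lambda)^{F-t}\le(2\kappa^2\lambda)^FM^t .$$

Put $F_0=c_1/\lambda$, with $c_1$ a sufficiently small constant. Since $\lambda K\to0$, Step 1 shows that, for $F\le F_0$, the expected number of connected moves of degree $F$ with this property is at most $CM^{2+t}e^{-F}$. The sum over $t\ge0$ and $F>2(t+2)\log M$ is $O(M^{-2})$. Thus whp every connected move $z$ of degree at most $F_0$ satisfies
$$\deg z\le2\{\operatorname{deficit}(x+z)+2\}\log M . \tag{A.3}$$

Take $c_0=c_1/27$. Consider a path from $x$ whose steps have degree at most $D$ and whose tables have deficit at most $D$. We show by induction that, for each table $y$ on the path, all components $z_l$ of $y-x$ have degree at most $F_0$.

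The deficits of the tables $x+z_l$ sum to that of $y$, and so to at most $D$. The next move meets at most $6D$ lines, and each line meets at most one component. Components meeting none of these lines remain components after the move. By (A.3), all the other new components have total degree at most
$$D+2(D+12D)\log M\le27D\log M\le F_0 .$$
This completes the induction. If $y\ge0$, all the deficits are zero, and (A.3) gives the assertion.

*Step 3. Rigid boxes.*

A *box* is a subtable with at least two levels in each direction, and its *order* $V$ is its total number of levels. The additive functions $f_1(i)+f_2(j)+f_3(k)$ on a box form a space of dimension $V-2$. Call the box *rigid* if every additive function that vanishes on its $x$-occupied cells vanishes on the whole box. A rigid box has at least $V-2$ occupied cells. Its *excess* is its number of observations minus $(V-2)$.

The square of an additive function $f$ is a sum of functions of two indices. Hence
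$$\sum_c z_cf(c)^2=0\quad\text{for every move } z. \tag{A.4}$$
We need three facts.

(i) *If $z$ is connected and feasible at $x$, the smallest box containing its support is rigid.* Let $f$ vanish on the occupied cells of this box. It then vanishes where $z<0$, and so by (A.4) also where $z>0$. Two adjacent cells of the support must therefore have equal values of each of $f_1,f_2,f_3$. By connectivity these three functions are constant on the box, and $f=0$. The order of this box is at most $3\deg z$.

(ii) *If two rigid boxes share a cell, the smallest box containing both is rigid.* If $f$ vanishes on both boxes, then $f_1,f_2,f_3$ are constant on each, and the shared cell makes the constants agree.

(iii) *In a rigid box of excess zero, every non-negative integer table $y$ with the same line sums as $x$ has entries at most one.* By (A.4), an additive function that vanishes on the support of $y$ vanishes on that of $x$, and so on the box. Thus the $V-2$ observations of $y$ occupy at least $V-2$ cells.

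*Step 4. The tables $D$-linked to $x$ form a product set.*

Put $V_0=12\log M$. Let $6\le V\le2V_0$, $\ell=V-6$ and $r\ge0$. There are at most $M^2(3K)^\ell/\ell!$ boxes of order $V$. Each holds at least $V-2+r$ observations with probability at most $(\kappa^2V^3\lambda)^{\ell+4+r}/\ell!$. Since $V^\ell/\ell!\le e^V$, the expected number of rigid boxes of order $V$ and excess at least $r$ is at most
$$M^2(\kappa^2V^3\lambda)^{4+r}\,e^{2V}(3\kappa^2\lambda KV)^\ell\ \le\ Ce^{-V}M^2(\kappa^2V^3\lambda)^{4+r}. \tag{A.5}$$
The last step uses (3.1), which gives $3\kappa^2\lambda KV\le e^{-3}$. Also $\kappa^2V^3\lambda\le1/2$.

By (A.5), whp no rigid box has order in $(V_0,2V_0]$. Since $M^2\lambda^7\to0$, whp none of order at most $V_0$ has excess three or more.

Define a *block* to be a box that is maximal among the rigid boxes of order at most $V_0$. On the events just described, distinct blocks are disjoint by (ii), and each holds at most $V_0\le D$ observations. By Step 2 and (i), if $y$ is $D$-linked to $x$, then every component of $y-x$ lies in a block. Conversely, any change to one block that preserves its line sums and non-negativity is a single move of degree at most $D$.

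So whp the set $\mathcal L(x)$ of tables $D$-linked to $x$ consists exactly of the non-negative integer tables that agree with $x$ outside the blocks and have the same line sums as $x$ within each block.

*Step 5. Power.*

On this event, $\pi(\cdot\mid\mathcal L)$ makes the blocks independent. Let $X_B$ be the number of observations in block $B$. The contribution of $B$ to $u$ has range at most $2X_B$ on $\mathcal L$. In Example 2, fact (iii) shows that this range is zero when $B$ has excess zero. Hoeffding's lemma now gives
$$\mathrm{KL}\{\pi(\cdot\mid\mathcal L)\,\|\,R(\cdot\mid\mathcal L)\}
=\log E_\pi\big[e^{\varepsilon\{u-E_\pi(u\mid\mathcal L)\}}\mid\mathcal L\big]
\le\frac{\varepsilon^2}{2}\sum_{B:\ \text{excess}\ \ge s}X_B^2 .$$
By (A.5), the $Q$-expectation of the right side is at most
$$C\varepsilon^2M^2\sum_{V\le V_0}\sum_{r\ge s}(V+r)^2e^{-V}(\kappa^2V^3\lambda)^{4+r}=O(\varepsilon^2M^2\lambda^{4+s})=O(\rho\gamma).$$

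By Pinsker's inequality, the total variation distance between $\pi(\cdot\mid\mathcal L(x))$ and $R(\cdot\mid\mathcal L(x))$ tends to zero in $Q$-probability. By (2.1), it also does so in $R$-probability.

Each $\mathcal L$ is a union of classes of any $D$-local chain. A level $\alpha$ test $\varphi$ based on that chain therefore has $\pi$-average at most $\alpha$ on $\mathcal L$. Hence $E_R\varphi\le\alpha+o(1)$, and (2.1) completes the proof. ∎

### Proof of Theorem 3

We first show that the margins of a sufficiently large box leave a fixed fraction of its observations undetermined. The lemma is stated in $d$ dimensions for later use.

**Lemma 2** Let $a$ be an $n_1\times\cdots\times n_d$ table of independent Poisson$(\nu)$ counts, with $M_0$ cells. Put $N_0=\nu M_0$ and $A=M_0\nu^{d-1}$. Suppose that $\nu n_r\le1$ for every $r$, that $A\ge e^{2d+1}$, and that $\nu$ is sufficiently small. Let $a'$ be a conditionally independent copy of $a$ given its line sums. Then the number $\Delta$ of cells occupied in exactly one of $a,a'$ satisfies
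$$E\Delta\ge N_0/(1+A).$$

*Proof.* A Poisson$(t)$ variable $X$ has entropy $t(1-\log t)+E\log X!$, and $0\le E\log X!\le t^2/2$. In direction $r$ there are $N_0/t_r$ lines, whose sums have mean $t_r=\nu n_r\le1$. Moreover $\prod_rt_r=\nu A$. By subadditivity, the entropy of $a$ given its line sums is at least
$$N_0\Big\{1-\log\nu-\sum_r(2-\log t_r)\Big\}=N_0(\log A+1-2d)\ge2N_0 .$$

For an upper bound, let $f_c$ be the probability that $c$ is occupied, given the line sums. It is zero unless every line through $c$ is occupied, so
$$\Pr(f_c>0)\le\nu+\prod_rt_r=\nu(1+A).$$
The entropy of $a_c$, given whether $c$ is occupied, is $o(\nu)$ as $\nu\to0$. A Bernoulli$(f)$ variable has entropy at most $2\{f(1-f)\}^{1/2}$. Finally, $E\Delta=2\sum_cEf_c(1-f_c)$. Subadditivity and the Cauchy–Schwarz inequality give
$$\{2-o(1)\}N_0\le2\sum_cE\{f_c(1-f_c)\}^{1/2}\le\{2N_0(1+A)E\Delta\}^{1/2},$$
which proves the lemma. ∎

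Now take $d=3$ and use (A.1). Here $\nu\to0$ and $M\nu^2\to\infty$. Deleting levels one at a time, we can find a box shape with $e^7\le M_0\nu^2\le2e^7$. Its sides are at most $K\le1/\nu$, and hence also at least $M_0\nu^2>2$. The table contains $L\ge M/(8M_0)$ disjoint boxes of this shape. Thus
$$L\to\infty,\qquad LN_0\gtrsim N,\qquad N_0\asymp1/\lambda .$$

In Example 1, let $\tau_l^2$ be the average of $\langle h,m\rangle^2$ over the basic moves in box $l$. If the levels are permuted at random, $\tau_l^2$ has expectation $\tau^2$. We may therefore place the boxes so that $\sum_l\tau_l^2\ge L/\kappa$.

Obtain $a'$ from $a$ by resampling independently within each box, given its line sums. Put $x=a+b$ and $y=a'+b$. These tables have law $Q$. They are independent and identically distributed given $b$, the line sums of $a$ in each box, and the entries of $a$ outside the boxes.

Since $N_0\gtrsim M^{1/3}$, whp no box holds more than $2N_0$ observations of $a$. Changing one box at a time then joins $x$ to $y$ by feasible moves of degree at most $2N_0\le C_0M/N$. It remains to verify the last condition of Lemma 1.

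*Example 1.* Let $z_l$ be the restriction of $a-a'$ to box $l$. Its law is invariant under permutations of the levels, and its line sums vanish. These properties force the correlation between two of its entries to be $\prod_r\{-1/(n_r-1)\}$, where the product is over the directions in which the cells differ. A uniformly chosen basic move in the box has the same properties. Comparing the two covariance matrices and using Lemma 2,
$$E\langle h,z_l\rangle^2=2^{-d}\tau_l^2\,E\|z_l\|_2^2\gtrsim N_0\tau_l^2 .$$

Thus $u(x)-u(y)=\sum_l\langle h,z_l\rangle$ is a sum of independent centred terms, with total variance $\gtrsim LN_0\gtrsim N$. Each term is a difference of two weighted Poisson sums with the same mean, and so has fourth moment $O(N_0^2)$. Since $L\to\infty$, Lyapunov's theorem gives asymptotic normality. As $\varepsilon^2N\to\infty$, Lemma 1 applies.

*Example 2.* The values of $\Delta$ in the different boxes are independent, with means $\gtrsim N_0$ and second moments $O(N_0^2)$. By Chebyshev's inequality, their sum is whp $\gtrsim N$. Also
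$$u(x)-u(y)=u(a)-u(a')+\sum_c\big(1_{a_c>0}-1_{a'_c>0}\big)1_{b_c>0}.$$
Given $a$ and $a'$, the last sum has independent bounded terms, and whp its variance is $\gtrsim N\lambda\to\infty$. It is therefore conditionally asymptotically normal. As $\varepsilon^2N\lambda\to\infty$, we have $\varepsilon|u(x)-u(y)|\to\infty$ in probability, whatever the conditional mean. Lemma 1 again applies. ∎

### Proof of the Corollary

Let $H$ be the event that a feasible move of degree greater than $D$ is proposed during the test. Under $P$, each state visited has law $P$ and is independent of the proposal made from it. Since $\kappa\lambda\le M^{-1/4}$,
$$P(H)\le e^{c_0/(8\lambda)}(\kappa\lambda)^{D+1}\le e^{-c_0/(8\lambda)} .$$
The data-processing inequality and (2.2) give
$$R(H)\le\frac{\mathrm{KL}(R\,\|\,P)+\log2}{c_0/(8\lambda)}=O(\lambda\gamma+\lambda).$$
This tends to zero, because $M\lambda^2\ge1$ implies $\lambda\gamma\le\rho\gamma$. By (2.1), $Q(H)\to0$ too.

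Outside $H$, the run coincides with that of the chain that rejects all proposals of degree greater than $D$. That chain preserves $\pi$ and is $D$-local, so Theorem 2 applies. ∎

### Proof of Theorem 4

For consistency, use boxes with all sides equal to $\lceil(e^{2d+1}\nu^{1-d})^{1/d}\rceil$. Since $\nu\to0$, they satisfy the conditions of Lemma 2 with $A$ bounded. Since $M\nu^{d-1}\to\infty$, the table contains $L\ge M/(2^dM_0)\to\infty$ disjoint copies. The argument given for Example 1 in the proof of Theorem 3 now applies unchanged.

For the second assertion, put $\beta=2^{2-d}$. A $k$-dimensional move has degree at least $2^{k-1}$. This follows by induction, because it has at least two non-zero slices and each is a move in $k-1$ dimensions. Hence a $d$-dimensional move of degree $F$ uses at most $\beta F$ levels in each direction. Choosing these levels, and then the cells of its $2F$ tokens, shows that there are at most $(M^\beta F^{2d})^F$ such moves.

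Let $F\le F_1=M^{\eta/(5d)}$. The probability bound in Step 2 of the proof of Theorem 2 shows that the expected number of moves $z$ of degree $F$ for which $x+z$ has deficit at most $t$ is at most
$$M^t(2\kappa^2\lambda M^\beta F^{2d})^F\le M^{t-\eta F/2}.$$
Take $t=\lfloor\eta F/4\rfloor$ and sum over $F\ge1$. Whp, every move $z$ of degree at most $F_1$ leaves $x+z$ with deficit greater than $\eta\deg z/4$.

Now follow a path from $x$ with degrees and deficits at most $D$. If the current difference from $x$ has degree at most $F_1$, it in fact has degree below $4D/\eta$. The next difference then has degree at most $4D/\eta+D\le F_1$. So the bound persists along the whole path, and the only non-negative table on it is $x$. Finally, a level $\alpha$ test has $\varphi(x)\le\alpha$ whenever $\mathcal C(x)=\{x\}$. ∎
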